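\documentclass[12pt,reqno]{amsart}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\allowdisplaybreaks

\begin{document}
\title[Almost sure rates for OU drift estimators]{Exact almost sure rates for drift estimators of Ornstein-Uhlenbeck processes observed on changing high-frequency grids}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An Ornstein-Uhlenbeck process with drift parameter $\theta$ is observed at the times $i\Delta_n$, $i\le n$, where $\Delta_n\downarrow0$ and $T_n=n\Delta_n\to\infty$. For every such mesh we find the exact almost sure size of the error of the approximate minimum contrast and maximum likelihood estimators. For the first, the standardized error has the envelope
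$\sqrt{2\log\log T_n}+\theta\Delta_n\sqrt{(2/3)\log N_n}$,
where $N_n$ counts the distinguishable meshes among $\Delta_m$, $n/2\le m\le n$. If the ratio of the second term to the first has a positive or infinite limit, every estimator violates the classical law of the iterated logarithm at almost every $\theta$. In that case we compute the best possible constant. It is attained by smoothing the minimum contrast estimator, and not by that efficient estimator itself.
\end{abstract}

\maketitle

\section{Introduction}

Consider the Ornstein-Uhlenbeck (OU) process
\begin{equation}\label{OU}
dX_t=-\theta X_t\,dt+dW_t,\qquad X_0=0,
\end{equation}
in which $W$ is a Brownian motion and $\theta>0$ is to be estimated. In the high-frequency scheme, the $n$th sample consists of the values of $X$ at $t_i=i\Delta_n$, $0\le i\le n$, and its horizon is $T_n=n\Delta_n$. The approximate minimum contrast estimator (AMCE) and the approximate maximum likelihood estimator (AMLE) are
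\[
\widetilde\theta_n:=\frac{1}{\frac2n\sum_{i=1}^nX_{t_i}^2},\qquad
\widehat\theta_n:=-\frac{\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-X_{t_{i-1}})}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2}.
\]
The following facts are known.
\begin{itemize}
\item Es-Sebaiy, Alazemi and Al-Foraih \cite[Theorem 3.6]{EAA} bound the Wasserstein distance from $\sqrt{T_n/2\theta}\,(\widetilde\theta_n-\theta)$ to the standard normal law by $C(\Delta_n^2+T_n^{-1/2})$, and they also treat $\widehat\theta_n$. Thus the AMCE is efficient however slowly $\Delta_n$ tends to zero. Kolmogorov bounds and extensions to other Gaussian processes are given in \cite{EA,EC}.
\item By \cite[Theorem 3.5]{EAA}, $\widetilde\theta_n\to\theta$ almost surely if $n\Delta_n^\eta\to0$ for some $1<\eta<2$, or if $n\Delta_n^\eta\to\infty$ for some $\eta>1$.
\item For the maximum likelihood estimator $\check\theta_T$ based on a continuous record, the law of the iterated logarithm (LIL) for the martingale $\int_0^TX\,dW$ gives
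\begin{equation}\label{classical}
\limsup_{T\to\infty}\frac{\pm\sqrt{T/2\theta}\,(\check\theta_T-\theta)}{\sqrt{2\log\log T}}=1\quad\text{a.s.}
\end{equation}
\end{itemize}

We ask whether \eqref{classical}, like the central limit theorem, survives every high-frequency discretization. The difficulty is that the $(n+1)$th grid does not extend the $n$th: all the observation times move.

We assume throughout that $1\ge\Delta_1\ge\Delta_2\ge\cdots$, $\Delta_n\to0$ and $T_n\to\infty$. Put
\begin{equation}\label{defN}
\ell_n:=\sqrt{2\log\log T_n},\qquad N_n:=\#\{\lfloor n\Delta_m\rfloor:\ n/2\le m\le n\}.
\end{equation}
We prove that, almost surely,
\begin{equation}\label{mainMCE}
\limsup_{n\to\infty}\frac{\pm\sqrt{T_n/2\theta}\,(\widetilde\theta_n-\theta)}{\ell_n+\theta\Delta_n\sqrt{\frac23\log N_n}}=1
\end{equation}
(Theorem \ref{thmMCE}), and
\begin{equation}\label{mainMLE}
\limsup_{n\to\infty}\frac{\pm\sqrt{T_n/2\theta}\,\big(\widehat\theta_n-(1-e^{-\theta\Delta_n})/\Delta_n\big)}{\ell_n+\sqrt{\frac23\theta\Delta_n\log N_n}}=1
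\end{equation}
(Theorem \ref{thmMLE}). The new terms come from a part of the error that is redrawn, almost independently, whenever the mesh moves by somewhat more than $1/n$.

\begin{remark}
For $\Delta_n=n^{-a}$, $0<a<1$, the new terms vanish in the limit. For $\Delta_n=(\log n)^{-a}$ we have $\log N_n\sim\log n$. The classical LIL then holds for the AMCE if and only if $a\ge1/2$, and for the recentered AMLE if and only if $a\ge1$. For $\Delta_n=\lambda\sqrt{\log\log n/\log n}$, the AMCE obeys a LIL with constant $1+\theta\lambda/\sqrt3$.

The size of the mesh does not by itself decide the matter. If $\Delta_n$ is replaced by the equivalent sequence $1/\lceil1/\Delta_n\rceil$, then $N_n\le\lceil1/\Delta_n\rceil$ and the classical LIL always holds.
\end{remark}

One may hope that another estimator, computed from the $n$th sample alone, avoids the loss. Suppose that $\Delta_n\sqrt{2\log N_n}/\ell_n\to\lambda\in(0,\infty]$. Theorem \ref{thmopt} shows that every such estimator $\theta_n^*$ satisfies, for almost every $\theta$ and almost surely,
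\begin{equation}\label{mainopt}
\limsup_{n\to\infty}\frac{\sqrt{T_n/2\theta}\,|\theta_n^*-\theta|}{\Delta_n\sqrt{2\log N_n}}\ \ge\ C^*(\theta):=\inf_{\beta>0}\Big\{\frac{A(\beta)}{\lambda}+\theta B(\beta)\Big\},
\end{equation}
where
\[
A(\beta):=\sqrt{1+\frac1{\beta(\beta+2)^2}},\qquad B(\beta):=\frac{\beta+1}{\beta+2}\sqrt{\frac{2\beta+1}{6\beta}}.
\]
This bound is attained. It lies strictly between the value $1/\lambda$ that \eqref{classical} would give and the value $1/\lambda+\theta/\sqrt3$ of the AMCE. When $\lambda=\infty$, the best constant is $\sqrt{2/3}$ times that of the AMCE.

\begin{remark}
The closest almost sure results that we know are those of Chen, Chen and Hong. They prove a LIL for time averages of numerical schemes along one growing grid \cite{CCH1}, and study the almost sure numerical error at a fixed time along a sequence of meshes \cite{CCH2}. Single logarithms are familiar for independent arrays \cite{HW}, for the maximum of the periodogram \cite{ACH}, and in the mesh condition for Brownian quadratic variation \cite{Du,FV}. Our lower bounds use the truncated second moment method of signal detection \cite{IS}, and a two-point argument repeated over many scales, in the spirit of \cite{Fa}. To our knowledge, \eqref{mainMCE}--\eqref{mainopt} are new.
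\end{remark}

Section 2 collects the tools. Section 3 proves a LIL for a class of quadratic forms and applies it to the AMCE. Section 4 treats the AMLE, and Section 5 treats arbitrary estimators.

\section{Preliminaries}

We write $L:=\log n$. The letter $C$ stands for constants that do not depend on $n$ or on the mesh, and that are locally bounded in $\theta$. For a symmetric kernel $K$, we denote by $\|K\|$ its $L^2$ norm, by $\|K\|_{\op}$ its operator norm, and by $I_2(K)$ its double Wiener-It\^o integral.

\medskip\noindent$\bullet$ \textbf{Exponential moments in the second chaos.}
The variable $V=I_2(K)$ equals $\sum_i\lambda_i(\xi_i^2-1)$, where the $\lambda_i$ are the eigenvalues of $K$ and the $\xi_i$ are independent standard normal variables \cite[Section 2.7.4]{NP}. Hence $\Var V=2\|K\|^2$. Expanding $-\lambda_i-\frac12\log(1-2\lambda_i)$ gives
\[
\big|\log Ee^V-\tfrac12\Var V\big|\le2\|K\|_{\op}\Var V\qquad\text{if }\|K\|_{\op}\le\tfrac14 .
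\]
We use this in two ways. First, $P(|V|>y\|V\|_2)\le Ce^{-y/4}$, so every sequence $V_n$ in the second chaos satisfies
\begin{equation}\label{crude}
V_n=O(\|V_n\|_2\log n)\quad\text{a.s.}
\end{equation}
Second, if $\|K\|_{\op}=O(n^{-1/3})$ and $\Var V$ is at most a fixed power of $L$, then
\begin{equation}\label{mgf}
Ee^V=\big(1+O(n^{-1/4})\big)\,e^{\Var V/2}.
\end{equation}

\medskip\noindent$\bullet$ \textbf{Gaussian changes of measure.}
If $\|K\|_{\op}\le1/4$, then under the probability with density proportional to $e^{I_2(K)}$, the white noise $dW$ is centered Gaussian with covariance operator $(I-2K)^{-1}$. Moreover,
\begin{equation}\label{resolvent}
\|(I-2K)^{-1}-I-2K\|\le8\|K\|_{\op}\|K\|.
\end{equation}
Consider two centered Gaussian laws whose covariance operators are within $1/2$ of $I$ in operator norm and differ by $\delta$ in Hilbert-Schmidt norm. Their relative entropy is at most $C\delta^2$. By Pinsker's inequality, their total variation distance is at most $C\delta$.

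\begin{lemma}\label{mix}
Fix $0<\eps<1/4$. For $n$ in an infinite set, let $S=S(n)$ satisfy $|S|\le n$ and $\log|S|/\log L\to\infty$. Let $V_m=I_2(K_m)$, $m\in S$, satisfy
\[
\|K_m\|_{\op}\le n^{-1/3},\quad v_m:=\Var V_m\le2(1-\eps)\log|S|,\quad |\Cov(V_m,V_{m'})|\le L^{-5}\ \ (m\ne m').
\]
Then, for large $n$ and uniformly over such families,
\[
E\Big|\frac1{|S|}\sum_{m\in S}e^{V_m-v_m/2}-1\Big|\le L^{-2},\qquad
P\Big(V_m<v_m-\frac\eps2\log|S|\ \text{ for all }m\Big)\le L^{-2}.
\]
\end{lemma}

\begin{proof}
Put $d=\frac\eps2\log|S|$ and $\xi_m=e^{V_m-v_m/2}\mathbf 1_{\{|V_m-v_m|\le d\}}$. With $h=\eps/4$, \eqref{mgf} gives
\[
E\big[e^{V_m-v_m/2}\mathbf 1_{\{\pm(V_m-v_m)>d\}}\big]\le2e^{h^2v_m/2-hd}\le2|S|^{-\eps^2/16}=O(L^{-5}).
\]
So the truncation costs $O(L^{-5})$ in $L^1$, and $E\xi_m=1+O(L^{-5})$. We also have $\xi_m\le|S|^{1-\eps/2}$, and \eqref{mgf} gives $E\xi_m\xi_{m'}\le1+O(L^{-5})$ for $m\ne m'$. The average $\bar\xi$ of the $\xi_m$ therefore satisfies $E(\bar\xi-1)^2=O(L^{-5})$. This proves the first claim. The second follows because $\bar\xi=0$ on the event in question.
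\end{proof}

The next lemma selects grids that are close to each other but distinguishable. Fix $\alpha\in[1/2,1]$ and $0<\eps<1/4$, and put
\[
u_n:=\Delta_n^\alpha\sqrt{2\log N_n}.
\]
We call $n$ \emph{rich} if $u_n>\eps\ell_n$.

\begin{lemma}\label{select}
{\rm(a)} As $n\to\infty$ through rich values, $\Delta_n\ge1/L$ and $\ell_n^2\sim2\log L$. Moreover there is a set of integers $S(n)\subset[n/2,n]$ such that $\log|S(n)|\sim\log N_n$, $\log|S(n)|/\log L\to\infty$, and
\begin{equation}\label{sep}
|m-m'|\le nL^{-60},\qquad L^{60}/n\le|\Delta_m-\Delta_{m'}|\le L^{-60}
\end{equation}
for distinct $m,m'\in S(n)$.

{\rm(b)} There are indices $n_j$, sets $S_j$ and numbers $s_j$ such that $T_m\sim s_j$ uniformly in $m\in S_j$,
\begin{equation}\label{sj}
\log s_j=j^{1+\eps}+O(\log j),
\end{equation}
and for each large $j$ one of the following holds:
\begin{itemize}
\item $n_j$ is not rich and $S_j=\{n_j\}$;
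\item $n_j$ is rich, $S_j=S(n_j)$, and $u_m\le(1+\eps)u_{n_j}$ for all $m\in S_j$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Along rich indices $u_n\to\infty$, while $u_n^2\le2\Delta_n\log N_n\le2\Delta_nL$. This gives $\Delta_n\ge1/L$, hence $\ell_n^2\sim2\log L$. Since $\Delta_n\to0$, it also gives $\log N_n/\log L\to\infty$.

Choose one $m$ for each value counted in \eqref{defN}, list these indices in order, and keep every $(\lceil L^{60}\rceil+1)$th one. Divide the range of $(m/n,\Delta_m)$ into squares of side $L^{-60}$ and retain the most populated square. At least $N_nL^{-200}$ indices remain, and they satisfy \eqref{sep}.

(b) Let $n'$ be the first index with $T_{n'}\ge\exp(j^{1+\eps})$. Since $T_{n+1}\le T_n+1$, the overshoot is at most $1$. If $n'$ is not rich, take $n_j=n'$.

Otherwise start from $n=n'$, and replace $n$ by some $m\in[n/2,n]$ with $u_m>(1+\eps)u_n$ for as long as such an $m$ exists. The successive values of $u$ lie in $[1,\sqrt{2\log n'}]$, so there are $O(\log\log n')$ steps. The final index $n_j$ thus satisfies $\log n_j=\log n'+O(\log j)$. It is rich, because $T_{n_j}\le T_{n'}$. By (a), the horizons $T_m$, $m\in S(n_j)$, are mutually equivalent and lie in $[n_j/(2\log n_j),n_j]$, while $T_{n'}\in[n'/\log n',n']$. In both cases we take for $s_j$ any $T_m$ with $m\in S_j$.
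\end{proof}

By \eqref{sj}, the ratio $s_j/s_{j-1}$ grows faster than every power of $\log s_j$.

\section{Approximate minimum contrast estimator}

All the estimators that we analyze explicitly are functions of quadratic forms in the observations, so we first study these forms in general. For a mesh $\Delta$, let $t_j=j\Delta$, $j\in\Z$, and $\rho=e^{-\theta\Delta}$. Put
\[
g(r)=e^{-\theta r}\mathbf 1_{\{r\ge0\}},\qquad g_t(s)=g(t-s),\qquad \gamma(t)=\langle g_t,g_0\rangle=\frac{e^{-\theta|t|}}{2\theta}.
\]
A \emph{window} is a family of even real sequences $(c_j)_{j\in\Z}$, indexed by small $\Delta$, such that $|c_j|\le C\Delta^{-2}e^{-\nu|t_j|}$ for some $0<\nu<\theta$. Its kernel is
\[
K=K_\Delta:=\Delta\sum_{i,j\in\Z}c_{i-j}\,g_{t_i}\otimes g_{t_j}.
\]
We write $I_2^T(K)$ for $I_2(K\mathbf 1_{[0,T]^2})$. For $T=n\Delta$, the product formula gives
\begin{equation}\label{form}
I_2^T(K)=\Delta\sum_{i,j\ge1}c_{i-j}x_ix_j-T\sum_jc_j\gamma(t_j),
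\end{equation}
where $x_i=\int_0^Tg_{t_i}\,dW$. Thus $x_i=X_{t_i}$ for $i\le n$, and $x_i=\rho^{i-n}X_T$ for $i>n$.

Define
\[
w(s):=2\theta\Delta\sum_{t_i\ge s}e^{-2\theta(t_i-s)},\qquad q(r):=\frac1{2\theta}\sum_jc_j\,g(r-t_j).
\]
The function $w$ is $\Delta$-periodic with mean $1$. Its supremum and its variation over a period are at most $C$. Also $|q(r)|\le C\Delta^{-3}e^{-\nu|r|}$. Since $\Delta\sum_ig_{t_i}(s)g_{t_i}(u)=\gamma(s-u)w(s\vee u)$, we have almost everywhere
\begin{equation}\label{product}
K(s,u)=w(s)q(s-u)+w(u)q(u-s).
\end{equation}
We split $K=\bar K+K^\circ$, where $\bar K$ and $K^\circ$ are obtained from \eqref{product} by replacing $w$ with $1$ and with $w-1$, respectively. The stationary part $\bar K$ is the function $\sum_jc_j\gamma(r-t_j)$ of $r=s-u$. The two parts are orthogonal for the inner product
\[
[H,H']:=\frac1\Delta\int_0^\Delta\!\!\int_\R H(s,u)H'(s,u)\,du\,ds,\qquad [H]^2:=[H,H].
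\]

Finally, let $f(\omega)=(\theta^2+\omega^2)^{-1}$, $\widehat c(\omega)=\sum_jc_je^{-i\omega t_j}$, and
\begin{equation}\label{F}
F(\omega):=\frac{\Delta\sinh\theta\Delta}{2\theta(\cosh\theta\Delta-\cos\omega\Delta)},\qquad
\kappa:=\frac{\theta\Delta\coth\theta\Delta-1}{2\theta^2}\sim\frac{\Delta^2}6 .
\end{equation}
We abbreviate $\frac1{2\pi}\int_{-\pi/\Delta}^{\pi/\Delta}\cdots\,d\omega$ by $\oint$.

\begin{lemma}\label{spectral}
For every window and every $j\in\Z$,
\begin{equation}\label{pairing}
\langle\bar K,g_{t_j}\otimes g_0\rangle=\oint\widehat c\,F(F-\kappa)e^{i\omega t_j},\qquad
\langle K^\circ,g_{t_j}\otimes g_0\rangle=\kappa\oint\widehat c\,Fe^{i\omega t_j}.
\end{equation}
Consequently,
\begin{equation}\label{energy}
[\bar K]^2=\oint\widehat c^{\,2}F(F-\kappa),\qquad
[K^\circ]^2=\kappa\oint\widehat c^{\,2}F=\kappa\sum_{i,j}c_ic_j\gamma(t_i-t_j).
\end{equation}
\end{lemma}

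\begin{proof}
The Fourier transform of $\gamma$ is $f$. By summing a geometric series and by Poisson summation,
\[
F(\omega)=\Delta\sum_j\gamma(t_j)e^{-i\omega t_j}=\sum_kf(\omega+2\pi k/\Delta).
\]
Since $\partial_\theta f=-2\theta f^2$, differentiating \eqref{F} gives
\[
\sum_kf(\omega+2\pi k/\Delta)^2=-\frac{\partial_\theta F}{2\theta}=F(F-\kappa).
\]
In particular $F>\kappa$. Now
\[
\langle\bar K,g_{t_j}\otimes g_0\rangle=(\bar K*\gamma)(t_j)=\frac1{2\pi}\int_\R\widehat c\,f^2e^{i\omega t_j}d\omega,
\]
and folding the integral gives the first identity. The second follows by subtraction from
\[
\langle K,g_{t_j}\otimes g_0\rangle=\Delta\sum_{i,k}c_{i-k}\gamma(t_i-t_j)\gamma(t_k)=\oint\widehat c\,F^2e^{i\omega t_j}.
\]
For $H=\bar K$ or $H=K^\circ$, orthogonality and periodicity give $[H]^2=[H,K]=\sum_jc_j\langle H,g_{t_j}\otimes g_0\rangle$. This yields \eqref{energy}.
\end{proof}

For the $m$th sample, set
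\[
\bar Y_m:=\frac{I_2^{T_m}(\bar K_{\Delta_m})}{\sqrt{T_m}},\qquad
Y_m^\circ:=\frac{I_2^{T_m}(K^\circ_{\Delta_m})}{\sqrt{T_m}},\qquad Y_m:=\bar Y_m+Y_m^\circ .
\]
We call a window \emph{regular} if the following conditions hold as $\Delta\to0$:
\begin{itemize}
\item[(R1)] $|\partial_\Delta c_j|\le C\Delta^{-2}e^{-\nu|t_j|}$;
\item[(R2)] $\int_\R(\bar K_\Delta-K_0)^2dr\le C\Delta$ for an even function $K_0\ne0$ with $|K_0(r)|\le Ce^{-\nu|r|}$;
\item[(R3)] $2[K_\Delta^\circ]^2\sim\sigma^2\Delta^{2\alpha}$ for some $\sigma>0$ and $\alpha\in[1/2,1]$.
\end{itemize}
We then put $\tau^2:=2\int_\R K_0^2\,dr$.

\begin{lemma}\label{cov}
Fix a window. Let $n$ be large and $m,m'\in[n/2,n]$. Assume that $\Delta_m,\Delta_{m'}\ge L^{-4}$ and $d:=|\Delta_m-\Delta_{m'}|\le L^{-5}$.
\begin{itemize}
\item[(a)] The kernels of $\bar Y_m$ and $Y_m^\circ$ have operator norms at most $L^{40}/\sqrt n$, and
\[
\big|\Var Y_m^\circ-2[K^\circ_{\Delta_m}]^2\big|+|\Cov(\bar Y_m,Y_m^\circ)|\le L^{40}/n.
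\]
\item[(b)] If $d>0$, then $|\Cov(Y_m^\circ,Y_{m'}^\circ)|\le L^{40}\big(d+\frac1{nd}\big)$.
\item[(c)] Under {\rm(R1)},
\[
\|Y_m^\circ-Y_{m'}^\circ\|_2^2\le L^{40}\Big(nd+\frac{|m-m'|}n\Big),\qquad
\|\bar Y_m-\bar Y_{m'}\|_2^2\le L^{40}\Big(d+\frac{|m-m'|}n\Big).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Write $\Delta,T,w,q$ for the objects attached to $m$, and $\Delta',T',w',q'$ for those attached to $m'$. We have $T,T'\ge n/(2L^4)$ and $|q(r)|+|q'(r)|\le CL^{12}e^{-\nu|r|}$.

(a) The operator bounds follow from Schur's test. The integrals of $(K^\circ)^2$ and $\bar KK^\circ$ over $[0,T]\times\R$ equal $T[K^\circ]^2$ and $0$. Restricting them to $[0,T]^2$ changes them by at most $CL^{24}$.

(b) Suppose that $\Delta>\Delta'$, and put $\eta=\Delta/\Delta'-1\in(0,1)$. We claim that, for every $r\in\R$ and every interval $J$ of length at most $T$,
\begin{equation}\label{osc}
\Big|\int_J(w(s)-1)(w'(s-r)-1)\,ds\Big|\le C\Delta\Big(\frac1\eta+n\eta\Big)\le C\Big(\frac1d+nd\Big).
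\end{equation}
The functions $\varphi(y)=w(\Delta y)-1$ and $\psi(y)=w'(\Delta'y-r)-1$ are $1$-periodic, with mean zero and bounded variation. Hence $h(z)=\int_0^1\varphi(y)\psi(y+z)\,dy$ is $1$-periodic and Lipschitz, with mean zero. The cell $[t_i,t_{i+1}]$ contributes
\[
\Delta\int_0^1\varphi(y)\psi(y+i\eta+y\eta)\,dy=\Delta\big(h(i\eta)+O(\eta)\big).
\]
By comparison with $\eta^{-1}\int h$, a sum of at most $n$ consecutive values $h(i\eta)$ is $O(\eta^{-1}+n\eta)$. The two incomplete cells contribute $O(\Delta)$. This proves \eqref{osc}.

The covariance is $2(TT')^{-1/2}\iint_{[0,T\wedge T']^2}K_\Delta^\circ K_{\Delta'}^\circ$. Expand it by \eqref{product}, apply \eqref{osc} with $s-u$ fixed, and then integrate in $s-u$. The result is at most $CL^{28}(d+1/(nd))$.

(c) Since $|T-T'|\le nd+|m-m'|$, replacing both horizons by $T\wedge T'$ costs at most $CL^{28}(d+|m-m'|/n)$ in squared norm. Next, (R1) gives
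\[
\|q-q'\|\le C\sum_j\Big(|c_j(\Delta)-c_j(\Delta')|+|c_j(\Delta')|\sqrt{|j|d}\Big)\le CL^{14}\sqrt d .
\]
This proves the bound for $\bar Y$. A point $s\le T\wedge T'$ has the same cell number in both grids, except on a set of measure at most $Cn^2d$. Off that set, $|w(s)-w'(s)|\le C\min(1,nd)$. So the average of $(w-w')^2$ over $[0,T\wedge T']$ is at most $CL^4nd$, and the bound for $Y^\circ$ follows from \eqref{product}.
\end{proof}

\begin{theorem}\label{general}
For a regular window, with $u_n=\Delta_n^\alpha\sqrt{2\log N_n}$,
\[
\limsup_{n\to\infty}\frac{\pm Y_n}{\tau\ell_n+\sigma u_n}=1\quad\text{a.s.}
\]
If $u_n/\ell_n$ is unbounded, then $\limsup_n|Y_n|/\ell_n=\infty$ almost surely.
\end{theorem}

\begin{proof}
Changing the sign of the window changes the sign of $Y_n$, so we treat the sign $+$.

\emph{Step 1: the continuous part.} The process
\[
M_t:=I_2^t(K_0)=2\int_0^t\!\!\int_0^sK_0(s-u)\,dW_u\,dW_s
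\]
is a continuous martingale. The inner integral differs from a stationary ergodic moving average by a term whose square has finite expected integral over $[0,\infty)$. Hence $\langle M\rangle_t\sim\tau^2t$ almost surely. Write $M_t=\tau\widetilde W(\langle M\rangle_t/\tau^2)$ with a Brownian motion $\widetilde W$. Strassen's functional LIL \cite{St} implies that, almost surely,
\begin{equation}\label{strassen}
M_{t'}=\tau\widetilde W(t)+o\big(\sqrt{t\log\log t}\big)\qquad\text{whenever }t\to\infty,\ t'/t\to1 .
\end{equation}

\emph{Step 2: the upper bound.} Let $R_m=\bar Y_m-M_{T_m}/\sqrt{T_m}$. We show that, almost surely,
\begin{equation}\label{upper}
R_m=o(\ell_m),\qquad |Y_m^\circ|\le(1+o(1))\sigma u_m+o(\ell_m).
\end{equation}
With \eqref{strassen} and the LIL for $\widetilde W$, this bounds the upper limit by $1$.

By (R2) and (R3),
\begin{equation}\label{small}
\|R_m\|_2+\|Y_m^\circ\|_2\le C\sqrt{\Delta_m}.
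\end{equation}
So \eqref{crude} proves \eqref{upper} along the indices with $\Delta_m<(\log m)^{-4}$. Consider the remaining indices $m$ in a block $(n/2,n]$, where $n=2^p$. For them, $\ell_m^2\sim2\log L$ and, by Lemma \ref{cov}(a), $\|Y_m^\circ\|_2\sim\sigma\Delta_m^\alpha$.

Divide these indices into classes according to the pair $(\lfloor L^{60}m/n\rfloor,\lfloor L^{60}n\Delta_m\rfloor)$. Let $m_1<m_2<\cdots$ be the smallest elements of the classes. The meshes $\Delta_{m'}$, $n/2<m'\le m$, lie in $N_m$ intervals of length $1/m$. Hence $i\le L^{200}N_m$ whenever $m$ is in the class of $m_i$. For such $m$, Lemma \ref{cov}(c) and \eqref{crude} give $Y_m^\circ-Y_{m_i}^\circ\to0$ almost surely. By \eqref{mgf} and Markov's inequality,
\[
P\Big(|Y_{m_i}^\circ|>\|Y_{m_i}^\circ\|_2\sqrt{2\log(ip^3)}\Big)\le\frac3{ip^3}.
\]
The sum over $i\le2^p$ and over $p$ is finite. Thus, almost surely,
\[
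|Y_m^\circ|\le(1+o(1))\sigma\Delta_m^\alpha\sqrt{2\log N_m+C\log L}+o(1).
\]
Since $\Delta_m\to0$, this is the second part of \eqref{upper}.

For $R_m$, use the classes defined by $(\lfloor L^{60}m/n\rfloor,\lfloor L^{60}\Delta_m\rfloor)$. There are at most $L^{200}$ of them. The operator and increment bounds for $\bar Y_m$ in Lemma \ref{cov} also hold, with the same proof, for $M_{T_m}/\sqrt{T_m}$. So it again suffices to treat one index from each class. Fix $\delta>0$ and apply \eqref{mgf} to $\pm200\,\ell_mR_m/\delta$. As $\Var R_m\to0$, we get $P(|R_m|>\delta\ell_m)\le L^{-300}$ for large $p$. The Borel-Cantelli lemma completes the proof of \eqref{upper}.

\emph{Step 3: rich indices.} Fix $0<\eps<1/4$, and let $n$ be large and rich. For $m\in S=S(n)$, put
\[
V_m=\sqrt{2(1-\eps)\log|S|}\;Y_m^\circ/\|Y_m^\circ\|_2 .
\]
By \eqref{sep} and Lemma \ref{cov}(a),(b), these variables satisfy the hypotheses of Lemma \ref{mix}. With probability at least $1-L^{-2}$, some $m\in S$ therefore has $Y_m^\circ\ge(1-\eps)\|Y_m^\circ\|_2\sqrt{2\log|S|}$. Since $\Delta_m\ge\Delta_n$,
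\begin{equation}\label{richmax}
P\Big(\max_{m\in S(n)}Y_m^\circ<(1-2\eps)\sigma u_n\Big)\le L^{-2}.
\end{equation}
If $u_n/\ell_n$ is unbounded, apply \eqref{richmax} along a sequence on which $u_n/\ell_n\to\infty$ and $\sum L^{-2}<\infty$. Since $\bar Y_m=O(\ell_m)$ almost surely, the last assertion of the theorem follows.

\emph{Step 4: the lower bound.} Take $n_j,S_j,s_j$ from Lemma \ref{select}(b). We use \eqref{upper} when $n_j$ is not rich, and \eqref{richmax} with the Borel-Cantelli lemma when it is. Almost surely, for \emph{every} large $j$, there is then an $m\in S_j$ with
\[
Y_m^\circ\ge(1-3\eps)\sigma u_m-3\eps\sigma\ell_m .
\]
The increments $\widetilde W(s_j)-\widetilde W(s_{j-1})$ are independent. By the second Borel-Cantelli lemma, they exceed $\sqrt{2(1-\eps)(s_j-s_{j-1})\log j}$ infinitely often. By \eqref{sj}, $\widetilde W(s_{j-1})=o(\sqrt{s_j})$ and $\log\log s_j\sim(1+\eps)\log j$. So \eqref{strassen} and \eqref{upper} show that, for infinitely many $j$,
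\[
\bar Y_m\ge(1-2\eps)\tau\ell_m\qquad\text{for all }m\in S_j .
\]
Add the two inequalities and let $\eps\to0$.
\end{proof}

\begin{theorem}\label{thmMCE}
The AMCE satisfies \eqref{mainMCE}. Moreover, $\widetilde\theta_n-\theta=O(\sqrt{\log\log T_n/T_n})$ almost surely if and only if $\Delta_n^2\log N_n=O(\log\log T_n)$.
\end{theorem}

\begin{proof}
Take $c_0=1$ and $c_j=0$ for $j\ne0$. Then $\bar K=\gamma$, and \eqref{energy} gives $[K^\circ]^2=\kappa/(2\theta)$. The window is regular, with
\[
\tau^2=\frac1{2\theta^3},\qquad\alpha=1,\qquad\sigma^2=\frac1{6\theta}.
\]
Since $X_t^2=O(\log t)$ almost surely, \eqref{form} yields
\[
\frac1n\sum_{i=1}^nX_{t_i}^2-\frac1{2\theta}=\frac{Y_n}{\sqrt{T_n}}+O\Big(\frac{\log T_n}{T_n}\Big).
\]
The right side tends to zero by Theorem \ref{general}, because $u_n^2/T_n\le2L/n$. Hence
\[
\sqrt{T_n/2\theta}\,(\widetilde\theta_n-\theta)=-(1+o(1))\,Y_n/\tau+o(1).
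\]
Both claims now follow from Theorem \ref{general}, since $\sigma/\tau=\theta/\sqrt3$.
\end{proof}

\begin{remark}
The bound \eqref{small} does not use the monotonicity of $\Delta_n$. With \eqref{crude}, it gives $Y_n/\sqrt{T_n}=M_{T_n}/T_n+O(L/\sqrt n)$. So the AMCE is strongly consistent whenever $\Delta_n\to0$ and $T_n\to\infty$, and the further conditions in \cite[Theorem 3.5]{EAA} can be dropped.
\end{remark}

\section{Approximate maximum likelihood estimator}

The natural centering of the AMLE appears in the identity
\begin{equation}\label{AMLE}
\widehat\theta_n-\frac{1-\rho}{\Delta_n}=-\frac{\Lambda_n}{\Delta_n\sum_{i=1}^nX_{t_{i-1}}^2},\qquad
\Lambda_n:=\sum_{i=1}^nX_{t_{i-1}}(X_{t_i}-\rho X_{t_{i-1}}),
\end{equation}
where $\rho=e^{-\theta\Delta_n}$; compare \cite[Section 4]{EAA}.

\begin{theorem}\label{thmMLE}
The AMLE satisfies \eqref{mainMLE}. Moreover, the left side of \eqref{AMLE} is almost surely $O(\sqrt{\log\log T_n/T_n})$ if and only if $\Delta_n\log N_n=O(\log\log T_n)$.
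\end{theorem}

\begin{proof}
Take $c_0=-\rho/\Delta$, $c_{\pm1}=1/(2\Delta)$, and $c_j=0$ otherwise. Then \eqref{form} gives $\Lambda_n=\sqrt{T_n}\,Y_n$, and (R1) is clear. We have
\[
\bar K(r)=\frac{\gamma(r-\Delta)+\gamma(r+\Delta)-2\rho\gamma(r)}{2\Delta}.
\]
This is bounded for $|r|<\Delta$, and equals $\Delta^{-1}\sinh(\theta\Delta)\gamma(r)$ for $|r|\ge\Delta$. So (R2) holds with $K_0=\theta\gamma$, and $\tau^2=1/(2\theta)$. By \eqref{energy},
\[
2[K^\circ]^2=2\kappa\,\frac{1-\rho^2}{4\theta\Delta^2}\sim\frac\Delta6,
\]
so (R3) holds with $\alpha=1/2$ and $\sigma^2=1/6$.

By the proof of Theorem \ref{thmMCE}, the denominator in \eqref{AMLE} is almost surely equivalent to $T_n/(2\theta)$. The left side of \eqref{AMLE}, multiplied by $\sqrt{T_n/2\theta}$, is therefore $-(1+o(1))Y_n/\tau$. We conclude by Theorem \ref{general}, with $\sigma/\tau=\sqrt{\theta/3}$.
\end{proof}

By the mean value theorem, the same law holds for the error $-\Delta_n^{-1}\log(1-\Delta_n\widehat\theta_n)-\theta$ of the usual corrected estimator.

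\section{Arbitrary estimators}

In this section $u_n=\Delta_n\sqrt{2\log N_n}$, and we assume that
\begin{equation}\label{lambda}
u_n/\ell_n\longrightarrow\lambda\in(0,\infty].
\end{equation}
In particular $\Delta_n\ge1/L$ for large $n$. An \emph{estimator} is any sequence of measurable functions $\theta_n^*$ of $(X_{i\Delta_n})_{i\le n}$. We write $P_\theta$ for the law of $X$, and $\mathcal E_\theta(\theta^*)$ for the upper limit in \eqref{mainopt}.

For $b>0$, let $\mu_{kl}=\frac1{2\pi}\int_\R(b^2+\omega^2)^{-k}(\theta^2+\omega^2)^{-l}d\omega$. We have $\mu_{02}=1/(4\theta^3)$ and $\mu_{11}=1/(2b\theta(b+\theta))$. Differentiation gives
\[
\mu_{12}=\frac{b+2\theta}{4b\theta^3(b+\theta)^2},\qquad
\mu_{21}=\frac{2b+\theta}{4b^3\theta(b+\theta)^2},\qquad
\mu_{22}=\frac{b^2+3b\theta+\theta^2}{4b^3\theta^3(b+\theta)^3}.
\]
It follows that
\begin{equation}\label{AB}
A(b/\theta)=\frac{\sqrt{\mu_{22}\mu_{02}}}{\mu_{12}},\qquad
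\theta B(b/\theta)=\frac{\sqrt{\mu_{21}\mu_{02}/6}}{\mu_{12}},\qquad
(b^2-\theta^2)\mu_{22}+\mu_{21}=\mu_{12}.
\end{equation}

The function $m_\Delta(\theta)=\frac{\Delta}{4b\theta}\coth\frac{(b+\theta)\Delta}2$ decreases from $\infty$ to $0$. We define the \emph{smoothed AMCE} $\theta_n^{(b)}$ as the solution of
\begin{equation}\label{smoothed}
m_{\Delta_n}\big(\theta_n^{(b)}\big)=\frac{\Delta_n}{2bn}\sum_{i,j=1}^ne^{-b|t_i-t_j|}X_{t_i}X_{t_j}.
\end{equation}

\begin{lemma}\label{smooth}
For all $b,\theta>0$, we have $\mathcal E_\theta(\theta^{(b)})=A(b/\theta)/\lambda+\theta B(b/\theta)$, $P_\theta$-almost surely.
\end{lemma}

\begin{proof}
Take $c_j=\Delta e^{-b|t_j|}/(2b)$, so that $\sum_jc_j\gamma(t_j)=m_\Delta(\theta)$. Condition (R1) holds for any $\nu<\min(b,\theta)$. The function $\bar K$ is a Riemann sum for the convolution $K_0=(e^{-b|\cdot|}/2b)*\gamma$, with $L^2$ error $O(\Delta)$. Together with \eqref{energy}, this shows that the window is regular, with $\tau^2=2\mu_{22}$, $\alpha=1$ and $\sigma^2=\mu_{21}/3$.

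The terms of \eqref{form} with $i\vee j>n$ have a sum that is bounded in $L^2$. By \eqref{crude}, the right side of \eqref{smoothed} is therefore $m_{\Delta_n}(\theta)+Y_n/\sqrt{T_n}+O(L/T_n)$. As $\Delta\to0$, $m_\Delta'\to-2\theta\mu_{12}$ locally uniformly. Hence
\[
\sqrt{T_n/2\theta}\,(\theta_n^{(b)}-\theta)=-(1+o(1))\frac{\sqrt{\mu_{02}/2}}{\mu_{12}}\,Y_n+o(1).
\]
Now use Theorem \ref{general} and \eqref{AB}.
\end{proof}

For the lower bound, let $\Gamma(s,u)=\gamma(s-u)$. The score of the continuous record is $-\int_0^TX\,dW=-\theta I_2^T(\Gamma)$. We need a kernel that looks exactly like $\Gamma$ on one grid, but whose stationary part is smaller.

\begin{lemma}\label{mimic}
Fix $\zeta\ge0$ and let $b=\sqrt{\theta^2+\zeta}$. The formula
\[
\widehat c=\frac{F-\kappa}{1+\zeta(F-\kappa)}
\]
defines a window, and $H:=\zeta\bar K+\kappa^{-1}K^\circ$ satisfies
\begin{equation}\label{same}
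\langle H-\Gamma,g_{t_i}\otimes g_{t_j}\rangle=0\qquad\text{for all }i,j\in\Z.
\end{equation}
As $\Delta\to0$, $[\bar K]^2\to\mu_{22}$ and $\kappa^{-1}[K^\circ]^2\to\mu_{21}$, locally uniformly in $\theta$.
\end{lemma}

\begin{proof}
For small $\Delta$, the function $\widehat c$ is a linear combination, with bounded coefficients, of $1$ and $F/(1+\zeta'F)$, where $\zeta'=\zeta/(1-\zeta\kappa)$. By \eqref{F}, for some $y\ge\theta\Delta$,
\[
\frac F{1+\zeta'F}=\frac{\Delta\sinh\theta\Delta}{2\theta(\cosh y-\cos\omega\Delta)}
=\frac{\Delta\sinh\theta\Delta}{2\theta\sinh y}\sum_je^{-y|j|}e^{-i\omega t_j}.
\]
So $|c_j|\le Ce^{-\theta|t_j|}$. By \eqref{pairing},
\[
\langle H,g_{t_j}\otimes g_0\rangle=\oint\widehat c\,F\big(\zeta(F-\kappa)+1\big)e^{i\omega t_j}=\oint F(F-\kappa)e^{i\omega t_j}.
\]
This equals $\langle\Gamma,g_{t_j}\otimes g_0\rangle$, by \eqref{pairing} for the window with $\widehat c=1$. Periodicity gives \eqref{same}. The limits follow from \eqref{energy} by dominated convergence, because $F=f+O(\Delta^2)$ and $0\le\widehat c\le F\le Cf$ on $[-\pi/\Delta,\pi/\Delta]$.
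\end{proof}

\begin{theorem}\label{thmopt}
Assume \eqref{lambda}, and let $C^*$ be as in \eqref{mainopt}.
\begin{itemize}
\item[(a)] For every estimator and Lebesgue-almost every $\theta$, we have $\mathcal E_\theta(\theta^*)\ge C^*(\theta)$, $P_\theta$-almost surely.
\item[(b)] For every $\eps>0$, some estimator satisfies $\mathcal E_\theta\le(1+\eps)C^*(\theta)$ almost surely, for all $\theta>0$. Some estimator satisfies $\mathcal E_\theta=C^*(\theta)$ almost surely, for almost every $\theta$.
\item[(c)] We have $1/\lambda<C^*(\theta)<1/\lambda+\theta/\sqrt3=\mathcal E_\theta(\widetilde\theta)$. If $\lambda=\infty$, then $C^*(\theta)=\theta\sqrt2/3$.
\end{itemize}
\end{theorem}

\begin{proof}
We begin with (c). Clearly $A>1$, and
\[
B(\beta)^2-\frac29=\frac{(\beta-1)^2(2\beta+3)}{18\beta(\beta+2)^2}.
\]
This gives the first inequality and the value for $\lambda=\infty$. As $\beta\to\infty$, we have $A(\beta)=1+O(\beta^{-3})$ and $B(\beta)^2=\frac13-\frac1{2\beta}+O(\beta^{-2})$. This gives the second inequality. The value for the AMCE comes from Theorem \ref{thmMCE}. Note also that $C^*$ is positive and concave, hence continuous.

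For (b), take a locally finite partition of $(0,\infty)$ into short intervals. By continuity, we can attach to each interval a value $b$ for which the constant in Lemma \ref{smooth} is at most $(1+\eps)C^*(\theta)$ on the closure of that interval. Use $\theta_n^{(b)}$ with the $b$ attached to the interval containing $\widetilde\theta_n$. Since $\widetilde\theta_n\to\theta$ almost surely, this proves the first claim.

Next, draw $\theta$ from the density $e^{-\theta}$, and consider the estimator just built for $\eps=1/k$. Choose increasing integers $r_k$ such that, with joint probability at least $1-2^{-k}$, its ratio in \eqref{mainopt} is at most $(1+2/k)C^*(\theta)$ for all $n\ge r_k$. Use this estimator for $r_k\le n<r_{k+1}$. The second claim follows from the Borel-Cantelli lemma and (a).

It remains to prove (a).

\emph{Step 1: choice of the alternatives.} Fix $\theta_0>0$ and $0<\eps<\min(1/4,\lambda)$. For $\zeta\ge0$ and $b=\sqrt{\theta^2+\zeta}$, put
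\[
\pi_1(\theta)=\zeta\sqrt{\mu_{22}/\mu_{02}},\qquad\pi_2(\theta)=\sqrt{6\mu_{21}/\mu_{02}}.
\]
By \eqref{AB}, $A(b/\theta)\pi_1+\theta B(b/\theta)\pi_2=1$. The ratio $\pi_1/\pi_2$ is continuous in $\zeta$, vanishes at $\zeta=0$, and tends to infinity with $\zeta$. Fix $\zeta$ so that $\pi_1(\theta_0)/\pi_2(\theta_0)=1/\lambda$. Then
\begin{equation}\label{dual}
1/\pi_2(\theta_0)\ge C^*(\theta_0).
\end{equation}
All large indices are rich. Take $n=n_j$, $S_j$ and $s_j$ from Lemma \ref{select}(b), so that $L\sim j^{1+\eps}$, and set
\[
a=a_j:=(1-2\eps)\frac{u_n}{\pi_2(\theta_0)}\sqrt{\frac{2\theta_0}{s_j}}.
\]
Note that $a^2s_j\le CL$.

Let $\Theta$ be a short compact interval centered at $\theta_0$. For $\theta\in\Theta$, $m\in S_j$ and either sign, use Lemma \ref{mimic} with mesh $\Delta_m$ to define, under $P_\theta$,
\[
U_m=\mp a\theta\zeta\,I_2^{T_m}(\bar K),\qquad V_m=\mp a\theta\kappa^{-1}I_2^{T_m}(K^\circ).
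\]
Let $Q^\pm_{\theta,m}$ be the probability whose density with respect to $P_\theta$ is proportional to $e^{U_m+V_m}$. All estimates below are uniform in $\theta$ and $m$. Lemma \ref{mimic} gives
\[
\Var U_m\le(1+o(1))\frac{a^2s_j}{2\theta}\pi_1(\theta)^2,\qquad
\Var V_m\le(1+o(1))\frac{a^2s_j}{2\theta}\frac{\pi_2(\theta)^2}{\Delta_m^2}.
\]
If $\Theta$ is short enough and $j$ is large, it follows that
\begin{equation}\label{budget}
\Var U_m\le2(1-\eps)^2\log L,\qquad\Var V_m\le2(1-\eps)\log|S_j|.
\end{equation}
When $\lambda=\infty$, the first bound holds because $\zeta=0$. By Lemma \ref{cov} and \eqref{sep}, the kernels of $U_m$ and $V_m$ have operator norms at most $n^{-1/3}$, $\Cov(U_m,V_m)=o(1)$, and $|\Cov(V_m,V_{m'})|\le L^{-5}$ for $m\ne m'$.

\emph{Step 2: on its own grid, each alternative imitates $\theta\pm a$.} Put $r=2s_{j-1}$. Let $\mathcal G_m$ be the $\sigma$-field generated by the $m$th sample and by $(X_t)_{t\le r}$. We claim that
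\begin{equation}\label{imitate}
\sup_{G\in\mathcal G_m}|Q^\pm_{\theta,m}(G)-P_{\theta\pm a}(G)|=o(1).
\end{equation}
On $[0,T_m]$, Girsanov's formula gives
\[
\frac{dP_{\theta\pm a}}{dP_\theta}=\exp\Big(\mp a\int X\,dW-\frac{a^2}2\int X^2dt\Big).
\]
The second chaos kernel of this exponent is $\mp a\theta\Gamma-\frac{a^2}2\Gamma'$, where $0\le\Gamma'\le\Gamma$ pointwise. The corresponding kernel for $Q^\pm_{\theta,m}$ is $\mp a\theta H$. We have $a^2\|\Gamma'\|\le Ca^2\sqrt{T_m}\to0$. By \eqref{resolvent}, the two covariance operators of the noise therefore differ by $\mp2a\theta(H-\Gamma)$, up to $o(1)$ in Hilbert-Schmidt norm. Both tend to $I$ in operator norm.

Let $r'$ be the first point of the $m$th grid after $r$. The function $\phi_i=g_{t_i}-\rho g_{t_{i-1}}$ is supported in $[t_{i-1},t_i]$. Hence $\mathcal G_m$ depends only on the noise restricted to
\[
L^2[0,r']\ \oplus\ \operatorname{span}\{\phi_i:\ r'<t_i\le T_m\}.
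\]
By \eqref{same}, the compression of $H-\Gamma$ to the second summand is zero. The other blocks of $a(H-\Gamma)$ have Hilbert-Schmidt norm at most $aL^C\sqrt{r'}$, which tends to zero by \eqref{sj}. The total variation bound of Section 2 now gives \eqref{imitate}.

\emph{Step 3: the mixture of the alternatives is controlled by $P_\theta$.} We claim that, uniformly over all events $G$,
\begin{equation}\label{hide}
\frac1{|S_j|}\sum_{m\in S_j}Q^\pm_{\theta,m}(G)\le L^{1-\eps}P_\theta(G)+o(1).
\end{equation}
Apply Markov's inequality under $Q^\pm_{\theta,m}$ to $e^{U_m/\ell_n}$, and use \eqref{mgf}. This gives
\[
Q^\pm_{\theta,m}\big(U_m>\Var U_m+\ell_n^{3/2}\big)\le Ce^{-\sqrt{\ell_n}}=o(1).
\]
Off this event, \eqref{mgf} and \eqref{budget} bound the density of $Q^\pm_{\theta,m}$ by
\[
2\exp\big(\tfrac12\Var U_m+\ell_n^{3/2}\big)\,e^{V_m-\Var V_m/2}\le L^{1-\eps}e^{V_m-\Var V_m/2}.
\]
Averaging over $m$ and applying Lemma \ref{mix} proves \eqref{hide}.

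\emph{Step 4: conclusion.} Fix an estimator and a large $j_0$. For $j>j_0$, define the decreasing random intervals
\[
J_j:=\bigcap_{j_0\le i<j}\ \bigcap_{m\in S_i}(\theta_m^*-a_i,\ \theta_m^*+a_i),
\]
and put $d_j(\theta)=P_\theta(\theta\in J_j\setminus J_{j+1})$. Then $\sum_jd_j(\theta)\le1$, and $J_j$ depends only on $(X_t)_{t\le r}$. Suppose, for a contradiction, that
\[
\delta:=\int_\Theta P_\theta\Big(\theta\in\bigcap_jJ_j\Big)d\theta>0 .
\]

Let $p_\theta$ be the density of $(X_t)_{t\le r}$ with respect to Wiener measure $\mathbb W$. We have $\sup_\Theta p_\theta\le p_{\theta_0}+\int_\Theta|\partial_\theta p_\theta|\,d\theta$, and $\int|\partial_\theta p_\theta|\,d\mathbb W=E_\theta|\int_0^rX\,dW|\le C\sqrt r$. So every statistic $e$ of $(X_t)_{t\le r}$ satisfies
\[
\int_\Theta P_\theta(|e-\theta|\le a)\,d\theta\le2a\int\sup_\Theta p_\theta\,d\mathbb W\le Ca\sqrt r=o(1).
\]
Apply this to the two endpoints of $J_j$. For the event $G_\theta=\{[\theta-a,\theta+a]\subset J_j\}$, we obtain $\int_\Theta P_\theta(G_\theta)\,d\theta\ge\delta-o(1)$.

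Let $m\in S_j$. On $G_\theta\cap\{\theta_m^*\ge\theta\}$ we have $\theta-a\in J_j\setminus J_{j+1}$. On $G_\theta\cap\{\theta_m^*\le\theta\}$ we have $\theta+a\in J_j\setminus J_{j+1}$. Both events belong to $\mathcal G_m$. If $\theta\pm a\in\Theta$, then \eqref{imitate} gives
\[
P_\theta(G_\theta)\le Q^+_{\theta-a,m}(\theta-a\in J_j\setminus J_{j+1})+Q^-_{\theta+a,m}(\theta+a\in J_j\setminus J_{j+1})+o(1).
\]
Averaging over $m$ and using \eqref{hide}, we get
\[
P_\theta(G_\theta)\le L^{1-\eps}\big(d_j(\theta-a)+d_j(\theta+a)\big)+o(1).
\]
Since $L\sim j^{1+\eps}$, integration yields $\int_\Theta d_j\,d\theta\ge\frac\delta4\,j^{-(1-\eps^2)}$ for large $j$. This contradicts $\sum_jd_j\le1$.

Hence $\delta=0$ for every $j_0$. So, for almost every $\theta\in\Theta$ and almost surely, there are infinitely many $j$ for which some $m\in S_j$ has $|\theta_m^*-\theta|\ge a_j$. Using $T_m\sim s_j$, $u_m\le(1+\eps)u_{n_j}$ and \eqref{dual}, we conclude that
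\[
\mathcal E_\theta(\theta^*)\ge\frac{1-2\eps}{1+\eps}\sqrt{\frac{\theta_0}\theta}\;C^*(\theta_0)\ge(1-4\eps)\,C^*(\theta),
\]
provided $\Theta$ is short enough. Countably many such intervals cover $(0,\infty)$. Letting $\eps\to0$ along a sequence proves (a).
\end{proof}

\begin{remark}
The exceptional set in (a) cannot be removed, as a constant estimator shows. The smoothed AMCE has asymptotic variance $2\theta A(b/\theta)^2>2\theta$. For instance, when $\lambda=\infty$, the optimal choice $b=\theta$ multiplies the asymptotic variance of the AMCE by $10/9$, while it multiplies the square of its almost sure envelope by $2/3$.
\end{remark}

\end{document}
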